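# Observation Matrices Are Unavoidable in Online Learning with Adversaries: A Multi-Timescale Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the observation-matrix approach to asynchronous learning with adversaries, each node reports only a few linear measurements of its $d$-dimensional sample. We show that this apparent waste is forced by memory. Against any protocol with $S$ bits of state, $m$ omniscient adversaries can erase all but $\tilde O(S/m)$ measurements' worth of each sample, on average. We then determine the optimal error for estimating a Gaussian mean when each of $p$ nodes uses $k$ measurements. After $n$ messages, for large $n$ and up to logarithmic factors, the squared error is
$$\frac{d^2}{n}\Big(\frac1k+\frac{m^2}{pdk}+\frac{m}{\sqrt{kdS}}+\frac mS\Big).$$
In particular, suppose $p$ is a large multiple of $d$ and a fifth of the nodes are adversarial. Then $\ell_1$ regression on one scalar per node is nearly optimal among all protocols with the same memory, even those that see whole vectors. The proof has two main ingredients: (a) an eigenvalue-multiplicity argument that cancels the signal on many timescales at once, and (b) an attack calibrated to the posterior probability that each node is adversarial.

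## I. Introduction

In fully asynchronous Federated Learning (FL), the server processes one message at a time, and some senders may be adversarial. Ganesh, Reiffers-Masson, and Thoppe [1], building on secure state estimation [2], proposed the following way to estimate the mean $\mu$ of a random vector $X\in\mathbb R^d$. Node $i$ reports samples of one scalar $a_i^TX$. The server keeps a running average for each node and fits $\mu$ to these averages in the $\ell_1$ norm. They proved almost sure convergence under a robustness condition on the observation matrix $(a_i^T)$. Roy et al. [3] later obtained $O(n^{-1/2})$ rates, and Paul et al. [4] extended the approach to nonconvex optimization with several directions per node.

This design saves memory: the server holds $p$ scalar averages instead of $pd$, as noted in [4]. However, it discards all but one of the $d$ dimensions of every sample. Could a better protocol use the whole sample with the same memory? Without adversaries it certainly could, since a single running sum is optimal.

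To our knowledge, existing results do not settle this question. The rates in [3], [4] concern specific algorithms. The minimax bounds in [5], [6] allow unlimited memory. BASGD [7] uses order $m$ vector-valued buffers, but they are not shown to be necessary. Karimireddy et al. [8] prove that some use of history is necessary, without quantifying it. Memory lower bounds such as [9], [10] treat uncorrupted data. Those in the white-box streaming model [11] let the adversary write the whole stream, whereas ours controls only $m$ nodes.

Our contributions are the following.

1. **Result**: For every $S$-bit protocol, there is an attack under which the protocol behaves as if honest nodes had used observation matrices with $\tilde O(S/m)$ effective rows. We also find the optimal error for each number of rows $k$. The lower bound holds for all observation matrices and all update rules.

2. **Algorithm**: A protocol with coordinate observation matrices and randomly selected groups of nodes matches this bound up to logarithmic factors.

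3. **Analysis**: We construct two attacks.

   (a) *Multi-timescale cancellation*: We minimize the protocol's sensitivity over a convex set of attacks. The memory bound limits the multiplicity of the top singular value on every timescale. This lets us improve any attack until the sensitivity is negligible.

   (b) *Posterior calibration*: Each adversary scales its bias so that the messages, given the past states, have the wrong mean on average. The protocol then learns the hidden signal only from nodes it has found likely to be honest, and there are few of these.

## II. Setup, Algorithm, and Main Result

**Setup**: Let $X\sim N(\mu,\mathrm{Id})$ in $\mathbb R^d$, with $\|\mu\|\le1$. There are $p$ nodes, and an unknown set $M$ of at most $m$ of them is adversarial. Node $i$ has an observation matrix $A_i\in\mathbb R^{k\times d}$ with orthonormal rows. At each time $t=1,\dots,n$, a node $i_t$ is drawn uniformly and independently. If it is honest, it returns $Y_t=A_{i_t}X_t$ for a fresh sample $X_t$. Otherwise, $Y_t$ is arbitrary. The case $k=1$ is the model of [1], and $k=d$ is the usual FL model.

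A *$(k,S)$-protocol* consists of the matrices $A_i$, a set of at most $2^S$ states, an initial state $W_0$, update rules, and an output $\hat\mu(W_n)$. The state $W_t$ is an arbitrary randomized function of $(t,W_{t-1},i_t,Y_t)$. The protocol itself may be drawn from a finite list at time $0$, independently of $M$.

The adversaries are omniscient. They know $\mu$, the protocol, and all past messages and states. For deterministic update rules, the messages already determine the states.

**Goal**: Determine $\mathcal R_k(S)$, the infimum of all $r$ for which some $(k,S)$-protocol satisfies $\mathbb P(\|\hat\mu-\mu\|^2\le r)\ge2/3$ for every $\mu$, $M$, and attack.

**Assumptions**: Write $\ell=\ln(pd)$. The symbols $c,C$ denote positive absolute constants that may change between occurrences, and $C_0$ is a sufficiently large absolute constant. We assume
$$1\le k\le d,\qquad 1\le m\le p/4,\qquad S\ge1,\qquad n\ge e^{C_0\ell^2}.$$

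**Algorithm**: Cover the $d$ coordinates by $g=\lceil d/k\rceil$ sets of size $k$. Let
$$B=\Big\lfloor\min\Big\{\frac pg,\frac{cS}{d\ln n}\Big\}\Big\rfloor,\qquad q=\Big\lfloor\min\Big\{\frac p{gB},\ \frac p{4m},\ \max\Big(1,\frac pm\sqrt{\frac kB}\Big)\Big\}\Big\rfloor .$$
Form $\lfloor p/q\rfloor$ disjoint *cells* of $q$ consecutive nodes. Assign $B$ cells to each coordinate set, uniformly at random and without replacement. Nodes in an assigned cell observe that set's coordinates, and the other nodes are ignored.

For each assigned cell, count and sum its first $N=\lfloor nq/(2p)\rfloor$ messages. Entries are truncated to $[-n,n]$ and rounded to multiples of $1/n$. Put
$$v=\Big\lceil\frac{5Bm}{4\lfloor p/q\rfloor}+C\ell\Big\rceil,\qquad \tau=C\sqrt{\ell/N}\,\big(\sqrt{Bk}+v\big).$$
For a coordinate set with cell averages $\hat Z_1,\dots,\hat Z_B$, output any $x$ for which some set $U$ of at least $B-v$ cells satisfies
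$$\Big\|\sum_{j\in U'}(\hat Z_j-x)\Big\|\le2\tau\quad\text{for all }U'\subseteq U\text{ with }|U'|\ge B-2v. \tag{1}$$
Output $0$ if there is no such $x$. Grouping nodes is as in [7], and (1) is a resilience criterion in the sense of [12].

To state the main result, let $\alpha=m/(100p)$ and
$$\Phi_k(S)=\frac1k+\frac{m^2}{pdk}+\frac m{\sqrt{kdS}}+\frac mS .$$
A *random* $M$ always means one that contains each node independently with probability $\alpha$.

**Theorem 1.** *Under the assumptions above, we have the following.*

1. *Fix any $(k,S)$-protocol. There are symmetric matrices $0\preceq P_{t,i}\preceq\mathrm{Id}$, determined by $W_0,\dots,W_{t-1}$, with*
$$\frac1p\sum_i\operatorname{tr}P_{t,i}\le\kappa:=\frac{C\ell^3S}{m},$$
*that have this property. For each $\mu$ with $\|\mu\|^2\le(pd)^6/n$, there is an attack under which the law of $W_n$ is close to its law when every node sends $Y_t\sim N(P_{t,i_t}A_{i_t}\mu,\mathrm{Id})$. The total variation distance, averaged over a random $M$, is at most $0.01$.*

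2. *We have $\mathcal R_k(S)\ge c\,\ell^{-3}\,\dfrac{d^2}n\,\Phi_k(S)$.*

3. *If $p\ge C_0\ell d/k$ and $S\ge C_0d\ell\ln n$, the above algorithm gives $\mathcal R_k(S)\le C\ell^2\,\dfrac{d^2}n\,\Phi_k(S/\ln n)$.*

4. *If $p\ge C_0d$ and $m\le p/5$, there is a fixed observation matrix with $k=1$ for which $\ell_1$ regression on the node averages uses $Cp\ln n$ bits and has squared error at most $Cpd/n$ with probability at least $2/3$.*

In Statement 1, $\operatorname{tr}P_{t,i}$ is the effective number of rows that survive the attack. Statement 4 follows quickly from known results and is included for comparison. Ignoring logarithmic factors, the theorem has three consequences.

*Scalar observations can be optimal.* Take $p=\lceil C_0d\rceil$ and $m=\lfloor p/5\rfloor$. Minimizing the objective of [1] gives error $O(d^2/n)$. By Statement 2 with $k=d$, every protocol with the same memory has error at least $cd^2/(n\ell^3\ln n)$. Thus the discarded $d-1$ dimensions cannot be put to use.

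*There is a critical number of rows.* Let
$$k_*=\min\Big\{d,\ S\max\Big(\frac1m,\frac1d,\frac m{pd}\Big)\Big\}.$$
In the range of Statement 3, $\lceil k_*\rceil$ rows are as good as the whole vector. Using $k<k_*$ rows increases the error by a factor of at least order $\sqrt{k_*/k}$.

*Buffers are necessary.* Suppose $m^2\le pd$, so that unlimited memory gives the adversary-free error $d^2/(kn)$. This error requires $S\gtrsim mk+m^2k/d$. For $k=d$, that is $m$ copies of the model and a further $m^2$ bits. When $m\asymp\sqrt{pd}$, it is $pk$ bits, the size of the full table of averages in [1], [4].

Our attacks only replace the adversarial nodes' samples. Hence Statement 2 also covers methods with node-side state, such as local momentum, if $S$ counts the memory of the whole system.

### A. Motivation for a Multi-Timescale Analysis

Stack the nodes' cumulative sums into a vector in $\mathbb R^{pk}$. Suppose the server stores only its projection on a subspace $V$ of dimension $S$. The adversaries control about $mk$ coordinates. If $mk\gg S$, they should be able to cancel the honest nodes' contribution to this projection. They fail only on coordinates where $V$ is so concentrated that a random $M$ misses them. There are about $Sp/m$ such coordinates, or $S/m$ per node.

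A general protocol has no such subspace. It could, for instance, keep one bit of a freshly drawn random projection of each message. It is then weakly sensitive to every direction, and it might use this to identify the adversaries over time. We must show that such diffuse information cannot be retained. We do so by halving it on each of logarithmically many timescales.

## III. Proof of Theorem 1

### A. Informal Outline

We divide time into epochs that are short enough for the effect of $\mu$ on the state to be nearly linear. Section III-B makes this precise. Section III-C proves Statement 1. Section III-D deduces the terms $1/k$ and $m/S$ of the lower bound and then proves the term $m/\sqrt{kdS}$. Section III-E treats the remaining term and the upper bounds.

We write $\mathrm{poly}$ for any quantity bounded by $(pd)^C$. For Statements 1 and 2, we may assume $S\le pd$. Otherwise $P_{t,i}=\mathrm{Id}$ gives Statement 1, and the last two terms of $\Phi_k$ are dominated by the first two, whose proofs do not use the memory bound. We append idle steps so that the epoch length divides $n$. This at most doubles $n$.

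### B. Local Sensitivity of a Finite-Memory Protocol

Fix a protocol. Let $\mathbb P_0$ be the law under which every $Y_t$ is an independent $N(0,\mathrm{Id})$ vector. Let $G_t\in\mathbb R^{pk}$ have $Y_t$ in block $i_t$ and zeros elsewhere.

For a time interval $I$, let $H_I$ be the sequence of states before $I$, and let $W_I$ be the state at its end. Expectations concerning $I$ are conditional on $H_I$. A *drift* is a sequence $z=(z_t)_{t\in I}$, where $z_t=(z_{t,1},\dots,z_{t,p})\in\mathbb R^{pk}$ is a function of the states before time $t$. Under drift $z$, we draw $Y_t\sim N(z_{t,i_t},\mathrm{Id})$. Define
$$\xi_I(z)=\sum_{t\in I}z_t^TG_t,\qquad s_I(z)=\mathbb E_0[\xi_I(z)\mid H_I,W_I].$$
Both are linear in $z$. If $\|z_t\|\le b$ for all $t$, then
$$\mathbb E_0e^{us_I(z)}\le\mathbb E_0e^{u\xi_I(z)}\le e^{u^2b^2|I|/2}\qquad(u\in\mathbb R). \tag{2}$$

The first lemma is a version of the Fisher-information bound of Barnes, Han, and Özgür [13].

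**Lemma 1.** *Let $W$ take at most $2^S$ values. Let $Z$ be a random vector and $u>0$, with $\mathbb Ee^{u\langle\lambda,Z\rangle}\le e^S$ for all unit $\lambda$. Then $\mathbb E\|\mathbb E[Z\mid W]\|^2\le10S^2/u^2$.*

*Proof.* Let $\nu(w)=\mathbb P(W=w)$. Take $\lambda$ parallel to $\mathbb E[Z\mid W=w]$. Jensen's inequality gives
$$u\|\mathbb E[Z\mid W=w]\|\le S+\ln(1/\nu(w)).$$
Also, $\mathbb P(\ln(1/\nu(W))>S\ln2+x)\le e^{-x}$. So the right side has $L^2$ norm at most $S+S\ln2+\sqrt2\le\sqrt{10}\,S$. ∎

**Lemma 2.** *Let $z'$ be a drift, and let $z$ be a drift chosen at random before $I$, with mean $\bar z$. Suppose $\|z_t\|,\|z'_t\|\le b$ and $\varepsilon:=b\sqrt{|I|}\le1$. The corresponding laws $\nu,\nu'$ of $W_I$ satisfy*
$$\mathrm{KL}(\nu\|\nu')\le\mathbb E_0\,s_I(\bar z-z')^2+C\varepsilon^3.$$

*Proof.* The likelihood ratio of a drift $z$ against $\mathbb P_0$ is $\Lambda_z=\exp(\xi_I(z)-\frac12\sum_t\|z_{t,i_t}\|^2)$. By (2) and Taylor's formula,
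$$\|\xi_I(z)\|_4\le C\varepsilon,\qquad\|\Lambda_z-1-\xi_I(z)\|_4\le C\varepsilon^2,\qquad\|1/\Lambda_z\|_4\le C,$$
where the norms are in $L^4(\mathbb P_0)$. The densities $f,f'$ of $\nu,\nu'$ are obtained by averaging over $z$ and conditioning on $W_I$. By Jensen's inequality, $\|f-1\|_4,\|f'-1\|_4\le C\varepsilon$, $\|1/f'\|_4\le C$, and $\|f-f'-s_I(\bar z-z')\|_4\le C\varepsilon^2$. Bounding KL by the $\chi^2$ divergence gives
$$\mathrm{KL}(\nu\|\nu')\le\mathbb E_0(f-f')^2+\mathbb E_0\frac{(f-f')^2(1-f')}{f'}.$$
Hölder's inequality finishes the proof. ∎

### C. Reduction to Observation Matrices

We first treat a fixed subspace. The next lemma uses an idea from matrix approximation [14]: uniform sampling works once a few high-leverage rows have been dealt with. Blocks refer to the splitting of $\mathbb R^{pk}$ by nodes.

**Lemma 3.** *Let $V\subseteq\mathbb R^{pk}$ have dimension at most $r$, and let $0<\eta\le1/2$. There is a block-diagonal orthogonal projection $P$ with $\operatorname{tr}P\le10r\ln^2(2pk/\eta)/\alpha$, and there are matrices $E^M,R^M$ for each $M$, such that:*

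1. *the rows of $E^M$ outside the blocks in $M$ vanish, and $\|E^M\|\le\sqrt{2/\alpha}$;*
2. *$\|R^M\|\le1$, and $\mathbb E_M\|R^M\|^2\le3\eta$ for a random $M$;*
3. *the range of $\mathrm{Id}-P+E^M+R^M$ is orthogonal to $V$.*

*Proof.* Let the columns of $U$ be an orthonormal basis of $V$, and put $\gamma=\alpha/(10\ln(2pk/\eta))$. Given $P$, write $\bar U=(\mathrm{Id}-P)U$, with row blocks $\bar U_i$, and $\Sigma=\bar U^T\bar U+\eta\,\mathrm{Id}$.

Start from $P=0$. While some $\bar U_i\Sigma^{-1}\bar U_i^T$ has a unit eigenvector $u$ with eigenvalue above $\gamma$, add $uu^T$ to block $i$ of $P$. Since $u$ lies in the range of $\bar U_i$, the matrix $P$ remains a projection. This step subtracts $\bar U_i^Tuu^T\bar U_i$ from $\Sigma$, so it multiplies $\det\Sigma$ by less than $1-\gamma$. The eigenvalues of $\Sigma$ stay in $[\eta,1+\eta]$. Hence there are at most $r\ln(2/\eta)/\gamma$ steps, which gives the trace bound.

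At termination, the matrices $Q_i=\Sigma^{-1/2}\bar U_i^T\bar U_i\Sigma^{-1/2}$ have norm at most $\gamma$, and $\sum_iQ_i\preceq\mathrm{Id}$. We use the matrix Bernstein inequality [15]. It says that a sum of independent centered symmetric $r'\times r'$ matrices, each of norm at most $a$ and with total variance of norm at most $\sigma^2$, has norm at least $x$ with probability at most $2r'\exp(-x^2/(2\sigma^2+2ax/3))$.

Apply this to $\sum_i(1_{i\in M}/\alpha-1)Q_i$, with $a=\sigma^2=\gamma/\alpha$ and $x=1/2$. Let $D$ be block diagonal with blocks $(1_{i\in M}/\alpha)\mathrm{Id}$. With probability at least $1-\eta$,
$$\Sigma_M:=\bar U^TD\bar U+\eta\,\mathrm{Id}\succeq\Sigma/2 .$$
On this event, set $E^M=-D\bar U\Sigma_M^{-1}\bar U^T$. We have $\|\Sigma_M^{-1/2}\bar U^T\|\le\sqrt2$ and $\|D^{1/2}\bar U\Sigma_M^{-1/2}\|\le1$, so $\|E^M\|\le\sqrt{2/\alpha}$. As $D$ commutes with $P$,
$$U^T(\mathrm{Id}-P+E^M)=\eta\,\Sigma_M^{-1}\bar U^T,$$
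which has norm at most $\sqrt{2\eta}$. Off this event, set $E^M=0$. In both cases, take $R^M=-UU^T(\mathrm{Id}-P+E^M)$. ∎

We now choose the timescales. For large constants $C_1,C_2$, let
$$J=\lceil C_1\ell\rceil,\qquad K=\lceil C_2S\,8^J\rceil,\qquad L=K^J,\qquad\eta=2^{-J}.$$
Then $L\le e^{C\ell^2}$. Choose the constant in $\kappa$ so that Lemma 3 with $r=20SJ$ gives $\operatorname{tr}P\le p\kappa$.

Fix an epoch of length $L$ and the state at its start. Histories now begin at that state. For $0\le j\le J$, partition the epoch into *level-$j$ intervals* of length $K^j$.

A *plan* assigns matrices $P_t$, $(E_t^M)_M$, and $(R_t^M)_M$ to each time $t$ in the epoch and each history of states before $t$. We require $P_t$ to be symmetric and block diagonal, with $0\preceq P_t\preceq\mathrm{Id}$ and $\operatorname{tr}P_t\le p\kappa$. We require $E_t^M,R_t^M$ to satisfy parts 1 and 2 of Lemma 3. Note that $P_t$ does not depend on $M$. The plans form a nonempty, compact, convex set in a finite-dimensional space.

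**Proposition 1.** *There is a plan such that, with $I$ the whole epoch,*
$$\mathbb E_M\mathbb E_0\,s_I\big((\mathrm{Id}-P+E^M)h\big)^2\le\mathrm{poly}\cdot2^{-J}L\|h\|^2\quad\text{for all }h\in\mathbb R^{pk}.$$
*The factor $\mathrm{poly}$ does not depend on $C_1$.*

*Proof.* Given a plan, put $Z_t^M=\mathrm{Id}-P_t+E_t^M+R_t^M$. Its norm is at most $b:=2+\sqrt{2/\alpha}$. Let $\theta$ consist of a random $M$ and an independent uniform column index, and let $z_t^\theta$ be that column of $Z_t^M$. Let $\mathcal H=L^2(\theta)$.

For a level-$j$ interval $I$ and a history $H=H_I$ of positive $\mathbb P_0$-probability, define
$$T_{I,H}:\mathcal H\to L^2\big(\mathbb P_0(W_I\in\cdot\mid H)\big),\qquad T_{I,H}\lambda=s_I\big(\mathbb E_\theta[\lambda(\theta)z^\theta]\big).$$
This operator is affine in the plan. Its squared Hilbert–Schmidt norm is $\mathbb E_\theta\mathbb E_0s_I(z^\theta)^2$. For unit $\lambda$, the drift $\mathbb E_\theta[\lambda z^\theta]$ is bounded by $b$. Set
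$$\Psi=\max_{j,I,H}\ \frac{2^j\|T_{I,H}\|^2}{|I|}.$$

*Step 1: If $\psi\ge\max(\Psi,b^2)$, then for every interval of level $j\ge1$,*
$$\|T_{I,H}\|_{\rm HS}^2\le20S\,\psi\,2^{-j}|I|. \tag{3}$$

Let $I_1,\dots,I_K$ be the level-$(j-1)$ intervals in $I$. Let $Z$ be the random element $\theta\mapsto\sum_as_{I_a}(z^\theta)$ of $\mathcal H$. Under $\mathbb P_0$, given $W_{I_a}$, the state $W_I$ is independent of everything up to the end of $I_a$. The tower property therefore gives
$$\mathbb E_0[Z\mid H,W_I]=\big(s_I(z^\theta)\big)_\theta .$$

For unit $\lambda$, the variable $\langle\lambda,Z\rangle$ is a sum of $K$ martingale differences $\omega_a=(T_{I_a,H_{I_a}}\lambda)(W_{I_a})$. Their conditional variances are at most $\sigma^2:=\psi2^{1-j}|I|/K$. By (2), they are conditionally sub-Gaussian with variance parameter $b^2|I|/K\le2^J\sigma^2$.

Take $u=\sqrt{S/K}/\sigma$, so that $u\sigma\,8^{J/2}\le C_2^{-1/2}$. For large $C_2$, Taylor's formula gives
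$$\mathbb E_0[e^{u\omega_a}\mid H_{I_a}]\le1+\tfrac12u^2\sigma^2+C\,8^{J/2}u^3\sigma^3\le e^{u^2\sigma^2}.$$
Thus $\mathbb E_0e^{u\langle\lambda,Z\rangle}\le e^S$. Lemma 1 bounds the left side of (3) by $10SK\sigma^2$, as required.

*Step 2: Some plan has $\Psi\le b^2$.*

Take a plan that minimizes $\Psi$, and suppose $\Psi>b^2$. Call $(I,H)$ *active* if it attains the maximum. No level-$0$ pair is active, because $\|T_{I,H}\|\le b$ at that level.

For an active pair, let $\mathcal F_{I,H}$ be the left singular space of $T_{I,H}$ for its largest singular value. The square of this value is $\Psi2^{-j}|I|$. Hence (3) with $\psi=\Psi$ gives
$$\dim\mathcal F_{I,H}\le20S.$$

Fix a time $t$ and a positive-probability history $H'$ before $t$. Let $V(t,H')\subseteq\mathbb R^{pk}$ be spanned by the vectors
$$\phi_t^f=\mathbb E_0[G_tf(W_I)\mid H'],\qquad f\in\mathcal F_{I,H},$$
over all active pairs with $t\in I$ and $H$ a prefix of $H'$. There is at most one such pair per level, so $\dim V(t,H')\le20SJ$. For other histories, take $V(t,H')=\{0\}$.

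Applying Lemma 3 to each $V(t,H')$ produces a second plan, with operators $T'_{I,H}$. Each of its drifts $z$ satisfies $z_t\perp V(t,H')$. So, for an active pair and $f\in\mathcal F_{I,H}$,
$$\mathbb E_0[f(W_I)s_I(z)\mid H]=\sum_{t\in I}\mathbb E_0[z_t^T\phi_t^f\mid H]=0.$$
That is, $(T'_{I,H})^*$ vanishes on $\mathcal F_{I,H}$.

Mix the two plans with weights $1-x$ and $x$. For an active pair, the resulting operator $T_x=(1-x)T+xT'$ satisfies
$$T_xT_x^*=TT^*+x\big(T'T^*+TT'^*-2TT^*\big)+O(x^2).$$
The compression of the bracket to $\mathcal F_{I,H}$, the top eigenspace of $TT^*$, is $-2\|T\|^2\,\mathrm{Id}$. First-order eigenvalue perturbation gives $\|T_x\|^2=(1-2x)\|T\|^2+O(x^2)$.

There are finitely many pairs, and the inactive ones stay below $\Psi$ by continuity. Hence a small $x>0$ strictly decreases $\Psi$, a contradiction. (This step is in the spirit of multiplicity arguments in eigenvalue optimization [16].)

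*Step 3: Conclusion.* Take the plan from Step 2. By Cauchy–Schwarz over the columns, and (3) with $\psi=b^2$,
$$\mathbb E_M\mathbb E_0s_I(Z^Mh)^2\le20pkSb^2\,2^{-J}L\|h\|^2.$$
Also, $\mathbb E_M\mathbb E_0s_I(R^Mh)^2\le\sum_t\mathbb E_0\mathbb E_M\|R_t^Mh\|^2\le3\eta L\|h\|^2$. Since $\mathrm{Id}-P+E^M=Z^M-R^M$, the claim follows. ∎

*Proof of Statement 1.* Use the plan of Proposition 1 for each epoch and starting state. Let $P_{t,i}$ be the blocks of $P_t$. Put $h=(A_1\mu,\dots,A_p\mu)$, so that $\|h\|^2\le\mathrm{poly}/n$.

The attack is the drift $(\mathrm{Id}+E_t^M)h$. It leaves the honest nodes' laws unchanged. The comparison experiment has drift $P_th$.

In both experiments, the states at epoch boundaries form a Markov chain. Apply the chain rule to the KL divergence of the comparison chain from the attacked chain. Its expectations are under the comparison law, which does not depend on $M$. Lemma 2 and Proposition 1 then give
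$$\mathbb E_M\mathrm{KL}\le\frac nL\cdot\mathrm{poly}\cdot\Big(2^{-J}\frac Ln+\Big(\frac Ln\Big)^{3/2}\Big)\le10^{-4},$$
on choosing first $C_1$ and then $C_0$ large. Pinsker's inequality completes the proof. ∎

### D. Memory-Dependent Lower Bounds

For each term of $\Phi_k$, we use a random $M$ and an independent $\mu\sim N(0,\delta^2\mathrm{Id})$, where $\delta^2\le pd/n$ does not depend on the protocol. It therefore suffices to treat a fixed protocol. Let $\rho^2=Ck\delta^2\ell$ and
$$\mathcal G=\big\{\mu:\ \|\mu\|^2\le200d\delta^2,\ \max_i\|A_i\mu\|\le\rho\big\}.$$
The events $\mu\in\mathcal G$ and $|M|\le m$ each have probability at least $0.99$. On $\mathcal G$, we have $\|\mu\|^2\le(pd)^6/n\le1$.

Call the event $\|\hat\mu-\mu\|^2\le c_0d\delta^2$ a *success*, where $c_0$ is a small constant. To prove $\mathcal R_k(S)\ge c_0d\delta^2$, it is enough to find an attack with $\mathbb P(\text{success},\ \mu\in\mathcal G)\le1/2$.

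**Lemma 4.** *Suppose that, given the estimator's data, the projection of $\mu$ on a subspace of dimension $r\ge d/2$ is Gaussian with covariance at least $(\delta^2/2)\mathrm{Id}$. Then the conditional probability of success is at most $e^{-20d}$.*

*Proof.* The density of the projection is at most $(\pi\delta^2)^{-r/2}$. The relevant ball has volume at most $(4\pi ec_0\delta^2)^{r/2}$. Take $c_0$ small. ∎

**The terms $m/S$ and $1/k$.** In the comparison experiment of Statement 1, give the estimator all of $(i_t,Y_t,W_t)_t$. The posterior of $\mu$ is Gaussian with precision
$$\delta^{-2}\mathrm{Id}+\sum_tA_{i_t}^TP_{t,i_t}^2A_{i_t}.$$
The sum has expected trace at most $n\kappa$. Take $\delta^2=d/(200n\kappa)$. With probability at least $0.99$, that trace is at most $d/(2\delta^2)$. At least $d/2$ eigenvalues of the precision are then at most $2/\delta^2$, so Lemma 4 applies.

By Statement 1, the attack makes $\mathbb P(\text{success},\ \mu\in\mathcal G)\le0.02+e^{-20}$. Hence
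$$\mathcal R_k(S)\ge\frac{cd^2m}{nS\ell^3}.$$
The same argument with no attack, $P_{t,i}=\mathrm{Id}$, and $k$ in place of $\kappa$ gives $\mathcal R_k(S)\ge cd^2/(nk)$.

**Proposition 2.** $\displaystyle\mathcal R_k(S)\ge\frac{cd^2m}{n\sqrt{kdS\ell}}$.

*Proof.* We may round $S$ up to an integer. Use epochs of length $pS$. In this proof, a *path* is the sequence of states at epoch boundaries.

For epoch $e$, with interval $I$ and a given starting state, let $F_e$ be the covariance of $\mathbb E_0[\sum_{t\in I}G_t\mid H_I,W_I]$. For a constant drift $z$, we have $\mathbb E_0s_I(z)^2=z^TF_ez$. The sum $\sum_tG_t$ has covariance $S\,\mathrm{Id}$. For unit $\lambda$,
$$\mathbb E_0e^{\lambda^TG_t}=\frac1p\sum_ie^{\|\lambda_i\|^2/2}\le1+\frac1p .$$
Lemma 1 with $u=1$ therefore gives
$$F_e\preceq S\,\mathrm{Id},\qquad\operatorname{tr}F_e\le10S^2. \tag{4}$$
Put $\Theta=10nS/p$. Then $\sum_e\operatorname{tr}F_e\le\Theta$, and $10S^2\le\Theta/d$ since $n$ is large. Write $\|x\|_{e,i}^2=x^TF_{e,ii}x$, where $F_{e,ii}$ is diagonal block $i$ of $F_e$.

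*Step 1: Give away the heavily monitored directions.* Let $\Gamma_0=0$. Let $\Pi_e$ be the spectral projection of $\Gamma_{e-1}$ for the interval $[0,2\Theta/d]$, and put
$$\Gamma_e=\Gamma_{e-1}+\Pi_e\Big(\sum_iA_i^TF_{e,ii}A_i\Big)\Pi_e .$$
Each increment is supported on the range of $\Pi_e$ and has trace at most $\operatorname{tr}F_e\le\Theta/d$. By induction, the $\Pi_e$ decrease and $\Gamma_e\preceq(3\Theta/d)\mathrm{Id}$. Since $\operatorname{tr}\Gamma_e\le\Theta$, each $\Pi_e$ has rank at least $d/2$.

Let $r_{e,i}$ minimize $\|r-A_i(\mathrm{Id}-\Pi_e)\mu\|_{e,i}$ over $\|r\|\le\rho$, breaking ties by least norm. Let $\mathbb Q_\mu$ be the law of the path when node $i$ uses mean $r_{e,i}$ in epoch $e$.

The $\mathbb Q_\mu$-probability of a path depends on $\mu$ only through $(\mathrm{Id}-\Pi)\mu$, where $\Pi$ is that path's last projection. So $\Pi\mu$ keeps its Gaussian prior given the path. By Lemma 4, success has probability at most $e^{-20d}$ in this experiment.

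Now fix $\mu\in\mathcal G$, and put $u_{e,i}=A_i\mu-r_{e,i}$. The point $A_i\mu$ lies in the ball onto which we projected. Thus $\|u_{e,i}\|\le2\rho$, and the projection inequality for convex sets gives $\|u_{e,i}\|_{e,i}\le\|A_i\Pi_e\mu\|_{e,i}$. Along every path, therefore,
$$\sum_{e,i}\|u_{e,i}\|_{e,i}^2\le\frac{3\Theta}d\|\mu\|^2\le600\,\Theta\delta^2. \tag{5}$$

*Step 2: The attack.* We define it recursively over epochs. Let $\alpha_{e,i}$ be the conditional probability that $i\in M$, given the path up to the start of epoch $e$, for this $\mu$ and the attack so far. In epoch $e$, a node $i\in M$ sends Gaussian messages with identity covariance and mean
$$A_i\mu-\frac{u_{e,i}}{\max(\alpha_{e,i},\alpha/2)}.$$
Call $i$ *exposed* in epoch $e$ if $\alpha_{e,i}<\alpha/2$. Averaged over $M$ given the path so far, an unexposed node has mean exactly $r_{e,i}$. An exposed node has mean within $2\rho$ of $r_{e,i}$. (Matching conditional drifts in this way resembles Gyöngy's mimicking construction [17].)

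All drifts here have norm at most $\mathrm{poly}/\sqrt n$. So the remainders in Lemma 2 sum over the epochs to at most $\zeta=\mathrm{poly}/\sqrt n$. Let $\mathbb P_M$ be the law of the path given $M$, and let $\mathbb P_\mu=\mathbb E_M\mathbb P_M$. The chain rule, Lemma 2, and (4) give
$$\mathrm{KL}(\mathbb P_\mu\|\mathbb Q_\mu)\le4S\rho^2\sum_{e,i}\mathbb P_\mu(i\text{ exposed in }e)+\zeta. \tag{6}$$

*Step 3: Few nodes are exposed.* Adding $i$ to $M$ changes only block $i$ of the drift, by a multiple of $u_{e,i}$ with coefficient at most $2/\alpha$ in size. The chain rule, Lemma 2, and (5) give, for every $M$,
$$\sum_{i\notin M}\mathrm{KL}(\mathbb P_M\|\mathbb P_{M\cup\{i\}})\le C\Theta\delta^2/\alpha^2+p\zeta. \tag{7}$$
Here all the expectations are under the same law $\mathbb P_M$, which is why (5) applies.

Let $\mathbb P^{i,0}$ and $\mathbb P^{i,1}$ be the path laws given $i\notin M$ and $i\in M$. On a partial path that exposes $i$, Bayes' rule gives $\mathbb P^{i,1}\le\mathbb P_\mu/2$, and hence $\mathbb P^{i,0}\ge\mathbb P_\mu$. Therefore $(\sqrt{\mathbb P^{i,0}}-\sqrt{\mathbb P^{i,1}})^2\ge\mathbb P_\mu/12$ there. KL dominates the sum of these squares, so
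$$\mathbb P_\mu(i\text{ exposed in }e)\le12\,\mathrm{KL}(\mathbb P^{i,0}\|\mathbb P^{i,1}).$$
By joint convexity of KL, the sum of the right side over $i$ is at most $12/(1-\alpha)$ times the bound in (7). There are $n/(pS)$ epochs, so (6) becomes
$$\mathrm{KL}(\mathbb P_\mu\|\mathbb Q_\mu)\le\frac{Cn^2Sk\ell\,\delta^4}{m^2}+\frac12 .$$

Take $\delta^2=\dfrac{cm}n\sqrt{\dfrac d{kS\ell}}$, which makes this at most $d$. Condition the prior on $\mathcal G$ in both experiments. Success then has $\mathbb Q$-probability at most $e^{-19d}$. By data processing, its $\mathbb P$-probability is at most $(d+\ln2)/(19d)<1/2$. ∎

### E. Rest of the Proof

**The term $m^2/(pdk)$.** We use the standard contamination argument [18], [5]. Let $N'=\lceil2n/p\rceil$. With probability at least $0.99$, no node is queried more than $N'$ times. Choose $\delta$ so that $N'\rho^2=c\alpha^2/\ell$.

For $\mu\in\mathcal G$, let $f_i$ and $f_0$ be the densities of $N'$ samples with means $A_i\mu$ and $0$. Under $f_i$, the variable $\ln(f_i/f_0)$ is Gaussian, with variance at most $c\alpha^2/\ell$ and mean equal to half its variance. Hence
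$$\int\big((1-\alpha)f_i-f_0\big)_+\le\mathbb P_{f_i}\big(\ln(f_i/f_0)>\alpha\big)\le\frac1{100p}.$$

Let an adversarial node draw its $N'$ replies from the density proportional to $(f_0-(1-\alpha)f_i)_+$. The normalizing constant is at least $\alpha$. Averaged over $M$, the nodes' lists of replies are therefore independent, with densities at most $\max(f_0,(1-\alpha)f_i)$.

The whole transcript is thus within $0.02$ in total variation of its law under $\mathbb P_0$, which does not depend on $\mu$. Lemma 4 gives $\mathcal R_k(S)\ge cdm^2/(npk\ell^2)$. Together with Section III-D, this proves Statement 2.

**Statement 3.** The cell labels, counts, and sums use at most $CgBk\ln n\le S$ bits. The choice of $q$ gives $\lfloor p/q\rfloor\ge\max(gB,4m)$. The hypotheses make $B$ a large multiple of $\ell$, so $v\le B/3$.

By Chernoff bounds, which also hold for sampling without replacement, the following hold together with probability at least $0.9$:

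- every assigned cell receives $N$ messages;
- no honest entry is truncated;
- each coordinate set has at most $v$ cells that meet $M$.

Fix a coordinate set, and let $\mu'$ be the corresponding part of $\mu$. Let $Z_j$ be the exact average that cell $j$ would have had with no attack. Given the schedule, the $Z_j$ are independent $N(\mu',\mathrm{Id}/N)$ vectors.

Apply Gaussian tail bounds to their full centered sum, and to the centered sums over each of the at most $(B+1)^{2v}$ sets of size at most $2v$. Taking differences shows that, with probability at least $0.9$ and for all coordinate sets,
$$\Big\|\sum_{j\in U'}(Z_j-\mu')\Big\|\le\tau\quad\text{whenever }|U'|\ge B-2v.$$
Rounding adds at most $B\sqrt k/n\le\tau$. So $\mu'$ satisfies (1), with $U$ the set of cells that miss $M$. Intersecting this set with the one used by the algorithm gives $\|x-\mu'\|\le12\tau/B$. Summing over the coordinate sets,
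$$\|\hat\mu-\mu\|^2\le\frac{Cg\ell}N\Big(\frac kB+\frac{v^2}{B^2}\Big)\le C\ell^2\frac{d^2}n\Big(\frac p{dqB}+\frac{qm^2}{pdk}\Big).$$

If $B=\lfloor p/g\rfloor$, then $q=1$, and the last bracket is at most $4/k+m^2/(pdk)$. Otherwise $B\ge cS/(d\ln n)$, and the choice of $q$ bounds the bracket by
$$C\Big(\frac1k+\frac{m^2}{pdk}+\frac m{d\sqrt{kB}}+\frac m{dB}\Big)\le C\,\Phi_k(S/\ln n).$$

**Statement 4.** We use the following result of [19]; see also [20]. For each fraction $\beta<0.239$, a $p\times d$ standard Gaussian matrix with $p\ge C(\beta)d$ satisfies, with high probability,
$$\sum_{i\notin M}|a_i^Tx|-\sum_{i\in M}|a_i^Tx|\ge c(\beta)\,p\|x\|\quad\text{for all }x\text{ and all }|M|\le\beta p.$$
Fix such a matrix for $\beta=1/5$ that also has $\sum_i\|a_i\|\le2p\sqrt d$. Node $i$ uses the row $a_i/\|a_i\|$.

Let $y(i)$ be $\|a_i\|$ times the average of node $i$'s first $\lfloor n/(2p)\rfloor$ messages, truncated and rounded as before. Let $\hat\mu$ minimize $\sum_i|a_i^Tx-y(i)|$. Comparing its objective value with that of $\mu$ gives
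$$cp\|\hat\mu-\mu\|\le2\sum_{i\notin M}|y(i)-a_i^T\mu|.$$
With probability at least $0.9$, every node supplies enough messages and no honest entry is truncated. Markov's inequality then shows that the right side is at most $Cp\sqrt{pd/n}$ with probability at least $2/3$. This completes the proof of Theorem 1. ∎

## IV. Discussions and Future Directions

We showed that omniscient adversaries can reduce any finite-memory protocol to one with small observation matrices, and we found the resulting optimal error. Several restrictions remain.

**Logarithms and horizon:** Our bounds differ by powers of $\ln(pd)$ and by a factor $\ln n$ in the memory. The assumption $n\ge e^{C_0\ell^2}$ is needed only in Section III-C, and hence for the term $m/S$. The other arguments need only a polynomial horizon. We do not know whether that suffices throughout.

**Secret state:** Both memory-dependent attacks read the protocol's past states. They do not apply to a server that keeps a random sketch hidden from the adversaries, and the optimal error in that model may be smaller.

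**Fixed matrices and efficient decoding:** Statement 3 draws its design independently of $M$, and its final step is a search. Statement 4 avoids both restrictions, but it matches the lower bound only for some parameter values. It remains open to attain $\Phi_k$ everywhere with fixed observation matrices and a sign-based recursion like that of [1].
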